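# Two Linear Deployments Identify a Generic Smooth Bregman Cost for Almost Every Population, and One Never Does

Claude

*Autonomous unpublished manuscript*

## Abstract

To anticipate how strategic agents respond to a model, a learner needs their cost of changing attributes. Often the only data are unpaired snapshots of the population before and after a few deployments. We determine how many deployments are needed when the agents share an unknown smooth Bregman cost on $\mathbb R^d$, benefits are linear, and the population has a smooth positive density.

One deployment never identifies the cost: any shift that raises the score in the sense of strict stochastic dominance is explained by infinitely many costs. For every cost and almost every population, two rationally independent deployments determine each individual's response to them. For a generic cost they then determine the cost itself, in every dimension. For the worst-case cost the exact number is $d+1$, and quadratic costs attain it.

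Over a known $C^\infty$-compact class of costs, an alignment estimator converges on compact sets at rate $n^{-\beta}$ for every $\beta<1/2$, with instance-dependent constants. This holds for almost every population, using two deployments for a generic cost when $d\ge2$, or almost any $d+1$ deployments for an arbitrary cost.

## 1 Introduction

A lender that publishes a credit score changes the applications it receives. This is an instance of *performative prediction* (Perdomo et al., 2020). If the lender knew what it costs applicants to alter their attributes, it could compute the effect of a score before publishing it.

Bracale et al. (2025) propose to learn this cost from data. They model it as a Bregman divergence with an unknown convex potential, and fit the potential by aligning the distributions observed under different deployments. The method needs no panel data: the samples may consist of different people. This raises a basic question. *How many deployments does it take to determine the cost?*

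We answer this for linear benefits, the standard model in strategic regression. The main difficulty is that the learner does not see who moved where. In one dimension, responses preserve ranks, so quantiles give the matching. In higher dimensions, each candidate cost proposes its own matching, and a wrong cost may be offset by a wrong matching.

We work with smooth Bregman costs and smooth positive population densities on $\mathbb R^d$. Our contributions are the following.

1. **One deployment is never enough.** The model's only testable implication is then strict stochastic dominance of the score. Whenever it holds, infinitely many costs fit exactly (Theorem 4.1).
2. **Two deployments recover the matching.** For every cost and almost every population, the ex-ante distribution and two rationally independent deployments determine the two individual response maps. This remains true if the weights in the benefit are misspecified (Theorem 4.2).
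3. **The exact number of deployments.** For almost every population, it is $2$ for a generic cost and $d+1$ for the worst cost (Theorem 4.4).
4. **A nearly parametric rate.** Over a known $C^\infty$-compact class, these minimal numbers of deployments give the rate $n^{-\beta}$ on compact sets for every $\beta<1/2$. The result holds for almost every population, with instance-dependent constants, and the design of size $d+1$ must be Diophantine (Theorem 4.5).

The dimension drops out for the following reason. Responses to linear benefits commute, so a candidate cost ties the three observed densities together along a lattice indexed by $\mathbb Z^2$. There are two Monge–Ampère equations per lattice point. There is only one unknown function per lattice point, because the unknown map is a gradient. We show that a wrong matching turns this surplus of equations into a constraint that almost no population satisfies.

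### 1.1 Related works

The closest work is Bracale et al. (2025). They give an identifiability criterion in terms of transport maps and apply it to strictly concave benefits with a finite maximizer, which excludes linear benefits. For a parametric cost and compactly supported data, they bound the mean squared error by $O(n^{-2/d})$. That bound assumes strong convexity of the alignment loss, and hence assumes identifiability. We return to their criterion in Section 4.

Strategic classification is due to Hardt et al. (2016), and Dong et al. (2018) study regret under linear benefits and unknown costs. Miller et al. (2021) estimate location-family responses, and Lin and Zrnic (2023) quantify the error from a misspecified parametric model. Vo et al. (2026) fit a parametric cost using each agent's covariates before and after the response. Inverse optimal transport likewise starts from an observed coupling; see Peyré et al. (2026).

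In econometrics, Ekeland et al. (2004) show that scalar hedonic models are generically identified although the normal-quadratic model is not. Quadratic costs are exceptional here too. Chernozhukov et al. (2021) treat multivariate hedonic models with a known distribution of unobserved types, whereas ours is unknown. In nonlinear independent component analysis, the identification theorem of Khemakhem et al. (2020) uses a number of environments that grows with the dimension.

Our notion of "almost every" is the prevalence of Hunt et al. (1992). Comparing numbers of Taylor coefficients in overdetermined systems is classical; see Gromov (1986). The Borel–Cantelli route to Hölder stability follows Hunt and Kaloshin (1999).

## 2 Microfoundations with linear benefits

Let $\Phi$ be the set of $C^\infty$ functions $\varphi:\mathbb R^d\to\mathbb R$ with positive definite Hessian and surjective gradient, normalized by $\varphi(0)=0$ and $\nabla\varphi(0)=0$. An agent who moves from $z$ to $z'$ pays
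$$c_\varphi(z,z')=\varphi(z')-\varphi(z)-\nabla\varphi(z)^\top(z'-z).$$
Adding an affine function to $\varphi$ does not change the cost, so the normalization loses nothing.

We give $\Phi$ the topology of locally uniform convergence of all derivatives. The convex conjugate $\psi=\varphi^*$ also lies in $\Phi$, and $\nabla\psi=(\nabla\varphi)^{-1}$. Conjugation is a homeomorphism of $\Phi$.

When the score $\theta^\top z$ is deployed, the agent chooses
$$T_\theta(z)=\arg\max_{z'}\{\theta^\top z'-c_\varphi(z,z')\}=\nabla\psi\big(\nabla\varphi(z)+\theta\big).\tag{1}$$
The *ex-ante* distribution $P$ belongs to the set $\mathcal P$ of laws with a positive $C^\infty$ density. The *ex-post* distribution is $Q_\theta=(T_\theta)_\#P$.

A *design* is a list of nonzero vectors $\theta_1,\dots,\theta_m$. We set $\theta_0=0$ and write $\Lambda$ for the additive group generated by the design. Objects built from a candidate potential $\tilde\varphi$ carry a tilde. The design *identifies* $\varphi$ at $P$ if $\tilde\varphi=\varphi$ is the only element of $\Phi$ with $(\tilde T_{\theta_k})_\#P=Q_{\theta_k}$ for all $k$.

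**Example 2.1 (quadratic cost).** If $\varphi(z)=\frac12z^\top Mz$, then $T_\theta(z)=z+M^{-1}\theta$. The data reveal only the vectors $M^{-1}\theta_k$. Even a learner who knows that the cost is quadratic therefore needs $d$ deployments. We will see that this behavior is atypical.

**Definition 2.2.** A property holds for *almost every population* if the following is true for all sufficiently large $D$. For every density $p_0\in\mathcal P$, the property holds for
$$p_H(z)\propto p_0(z)\exp\big(e^{-|z|^2}H(z)\big)$$
for Lebesgue-almost every polynomial $H$ of degree at most $D$.

In particular, an arbitrarily small random tilt of any population has the property with probability one. The tilt is analytic, so it creates no irregularities by which agents could be tracked.

## 3 Learning the cost by alignment

### 3.1 With an ex-ante sample

Call $\nabla\varphi(z)$ the agent's *type*, and let $\mu=(\nabla\varphi)_\#P$. By (1), a deployment translates the law of $\nabla\varphi(z)$ by $\theta$. A candidate $\tilde\varphi$ therefore fits the data exactly when the laws
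$$\tilde\mu_k=(\nabla\tilde\varphi-\theta_k)_\#Q_{\theta_k},\qquad k=0,\dots,m,$$
coincide. This is the alignment principle of Bracale et al. (2025). We use it with smooth test functions in place of the Wasserstein distance.

Fix a compact class $\mathcal C\subset\Phi$, which may be infinite-dimensional. For $R\in\mathbb N$, let $\mathcal F_R$ be the functions supported in the ball of radius $R$ with $C^d$ norm at most one. By compactness there is $C_R\ge1$ bounding the norm of $f\circ(\nabla\tilde\varphi-\theta_k)$ in the Sobolev space $W^{d,2}(\mathbb R^d)$, for all $f\in\mathcal F_R$, $\tilde\varphi\in\mathcal C$ and $k$. Define
$$\varepsilon(\tilde\varphi)=\sum_{k=1}^m\sum_{R\ge1}\frac{2^{-R}}{C_R}\sup_{f\in\mathcal F_R}\int f\,d(\tilde\mu_k-\tilde\mu_0).\tag{2}$$
Given $n$ i.i.d. observations from each $Q_{\theta_k}$, $k=0,\dots,m$, let $\hat\varepsilon$ be (2) computed from the empirical laws. The estimator $\hat\varphi$ is a measurable minimizer of $\hat\varepsilon$ over $\mathcal C$.

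### 3.2 With ex-post samples only

Suppose that a possibly nonlinear benefit $B$ is already deployed, and that $\varphi-B$ lies in $\Phi$ up to an affine function. The response to $B(z)+\theta^\top z$ is the response to $B$ followed by the map (1) for the potential $\varphi-B$. All our results therefore apply to linear tilts of $B$. One replaces $\varphi$ by $\varphi-B$, and $P$ by the distribution observed under $B$.

## 4 Theoretical analysis

All proofs are in Appendix A.

**One deployment.** We first characterize the shifts that the model can explain.

**Theorem 4.1.** *Let $P,Q\in\mathcal P$ and $\theta\ne0$. There is $\varphi\in\Phi$ with $(T_\theta)_\#P=Q$ if and only if*
$$Q(\theta^\top z\le c)<P(\theta^\top z\le c)\quad\text{for all }c\in\mathbb R.\tag{3}$$
*In that case there are infinitely many such $\varphi$. Hence one deployment identifies no $\varphi\in\Phi$ at any $P\in\mathcal P$.*

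**Recovering individual responses.** Call two vectors *rationally independent* if they are linearly independent over $\mathbb Q$. Non-parallel vectors qualify, however small they are.

**Theorem 4.2.** *Fix $\varphi\in\Phi$. For almost every population $P$ the following holds. Let $\theta_1,\theta_2$ be rationally independent. If $\tilde\varphi\in\Phi$ and $\tilde\theta_1,\tilde\theta_2\in\mathbb R^d$ satisfy $(\tilde T_{\tilde\theta_k})_\#P=Q_{\theta_k}$ for $k=1,2$, then*
$$\tilde T_{\tilde\theta_k}=T_{\theta_k}\quad\text{for }k=1,2.$$

Three unpaired distributions thus determine everything that a panel would reveal. The theorem allows $\tilde\theta_k\neq\theta_k$. Bracale et al. (2025) observed in experiments that fitted response maps can be accurate under a misspecified benefit. Theorem 4.2 proves a version of this for linear benefits and exact fits.

**Identifiability of the cost.** Write $A=\nabla^2\psi$. For $d\ge2$, call $\varphi$ *irreducible* for a design if, for every $u\in\mathbb R^d$,
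$$A(u+a)X\text{ is symmetric for all }a\in\Lambda\quad\Longrightarrow\quad X\text{ is a multiple of }I.\tag{4}$$
A matrix $X$ as in (4) is self-adjoint for each inner product $A(u+a)$, so its eigenspaces are orthogonal for all of them. Condition (4) therefore says that no basis makes all the Hessians $\nabla^2\varphi(T_az)$, $a\in\Lambda$, block diagonal with the same two blocks. In other words, the cost does not look additively separable along any agent's responses.

**Lemma 4.3.** *For $d\ge2$ and any design, the irreducible potentials form a dense $G_\delta$ subset of the Baire space $\Phi$.*

**Theorem 4.4.** *Let $\varphi\in\Phi$.*

*(a) Suppose $d\ge2$, the design is a rationally independent pair, and $\varphi$ is irreducible for it. Then it identifies $\varphi$ for almost every population. If $\theta_1,\theta_2$ are unknown as well, the three distributions determine $(\varphi,\theta_1,\theta_2)$ up to a common positive factor.*

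*(b) If $\Lambda$ is dense in $\mathbb R^d$, the design identifies $\varphi$ for almost every population.*

*(c) If $\varphi$ is quadratic, then for every $P\in\mathcal P$ the design identifies $\varphi$ if and only if $\Lambda$ is dense.*

No $d$ vectors generate a dense subgroup of $\mathbb R^d$. By Kronecker's theorem, almost every list of $d+1$ vectors does. The exact number of deployments is therefore $d+1$ for the worst cost. For a generic cost it is $2$, by Theorem 4.1 together with part (a), or part (b) when $d=1$.

*Remark.* The proof of the identifiability criterion in Section 4 of Bracale et al. (2025) holds the transport maps fixed while the potential varies. That step is valid for panel data, but it can fail for unpaired data. For an irreducible cost and one linear deployment, the map $T_{\theta_1}$ determines $\varphi$ (Lemma A.3), while the pair $(P,Q_{\theta_1})$ does not (Theorem 4.1). Theorem 4.2 supplies the missing step for two rationally independent linear deployments and almost every population.

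**Rate of convergence.** Call a design of size $d+1$ *Diophantine* if $\theta_1,\dots,\theta_d$ is a basis, $\theta_{d+1}=\sum_i\nu_i\theta_i$, and for some $c>0$,
$$\operatorname{dist}(j^\top\nu,\mathbb Z)\ge c|j|^{-d-1}\quad\text{for all }j\in\mathbb Z^d\setminus\{0\}.$$
Almost every design of size $d+1$ is Diophantine, and such designs generate dense groups.

**Theorem 4.5.** *Suppose that $\varphi$ and the design are as in Theorem 4.4(a), or that $\varphi\in\Phi$ is arbitrary and the design is Diophantine. For almost every population the following holds. For every compact $\mathcal C\subset\Phi$ containing $\varphi$, every compact $K\subset\mathbb R^d$ and every $\beta<1/2$, there is $C<\infty$ such that for all $n$,*
$$\mathbb E\sup_{z,z'\in K}|c_{\hat\varphi}(z,z')-c_\varphi(z,z')|+\mathbb E\sup_{z,\theta\in K}|\hat T_\theta(z)-T_\theta(z)|\le Cn^{-\beta}.$$
*The constant depends on $\varphi$, $P$, the design, $\mathcal C$, $K$ and $\beta$.*

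The second supremum includes scores outside the span of those deployed.

## 5 Summary and discussion

For smooth Bregman costs and linear benefits, unpaired data change character at the second deployment. After one deployment, the model fits any strictly dominating shift in infinitely many ways. After two rationally independent ones, individual responses are determined for almost every population, and so is a generic cost.

The results have limits. They assume a common cost, exact best responses and full support. We do not describe the exceptional populations, or decide whether any exist. For a reducible nonquadratic cost we only place the required number between $2$ and $d+1$. The constants in Theorem 4.5 involve high-order derivatives and may be very large, and we give no efficient algorithm for computing $\hat\varphi$.

## A Supplementary proofs

We identify absolutely continuous laws with their densities. We use two published results.

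**(B)** (McCann, 1995, extending Brenier's theorem.) A probability density on $\mathbb R^d$ is pushed to any given probability law by the gradient of a convex function. This gradient is unique almost everywhere with respect to the density.

**(R)** (Caffarelli, 1992; Cordero-Erausquin and Figalli, 2019.) Suppose both laws have densities on $\mathbb R^d$ that are locally bounded away from $0$ and $\infty$. Then this gradient is a homeomorphism of $\mathbb R^d$ and is Hölder on compact sets. If the densities have locally Hölder derivatives of order $k\ge0$, it is a diffeomorphism with locally Hölder derivatives of order $k+1$.

### A.1 Proof of Theorem 4.1

*Necessity.* Strict monotonicity of $\nabla\psi$ gives $\theta^\top T_\theta z>\theta^\top z$ for all $z$. So $\{\theta^\top T_\theta z\le c\}\subset\{\theta^\top z\le c\}$, and the difference contains the nonempty open set $\{\theta^\top z<c<\theta^\top T_\theta z\}$. This gives (3).

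*Sufficiency.* After a linear change of variables, $\theta=e_1$. Let $\rho=dQ/dP$, and write $w=(w_1,w')\in\mathbb R\times\mathbb R^{d-1}$. We seek a convex $\psi$ and a density $\mu$ with
$$(\nabla\psi)_\#\mu=P,\qquad \mu(w-e_1)=\rho(\nabla\psi(w))\,\mu(w).\tag{5}$$
These equations imply $(\nabla\psi)_\#\mu(\cdot-e_1)=Q$.

**Step 1: a truncated problem.** Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $\chi_s(w)=\chi(w_1-s)$. For a finite convex $\psi$, set $F=\log\rho\circ\nabla\psi$ and
$$\Pi_{\psi,s}(w)=\exp\Big(\sum_{j\ge1}\big((1-\chi_s)F\big)(w+je_1)-\sum_{j\ge0}(\chi_sF)(w-je_1)\Big).$$
The sums are locally finite. They telescope to give $\Pi_{\psi,s}(w-e_1)=\rho(\nabla\psi(w))\Pi_{\psi,s}(w)$ almost everywhere.

Let $\zeta_1,\zeta_2,\dots$ be the integer translates of a nonnegative smooth bump on $\mathbb R^{d-1}$ that is positive on the closed unit cube. Choose weights $\omega_i>0$ with sum one. (If $d=1$, use the single function $\zeta_1=1$.)

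Fix $L\in\mathbb N$, and let $P_L$ be $P$ conditioned on $\{|z|\le L\}$. Take a continuous convex $f$ on this ball and $s\in[-L,L]$. Put $\psi(w)=\max_{|z|\le L}\{w^\top z-f(z)\}$ and
$$\mu_{f,s}(w)=\mathbf 1\{|w_1|\le L\}\sum_{i\le L}c_i\,\zeta_i(w')\,\Pi_{\psi,s}(w),$$
where $c_i$ gives the $i$th term mass $\omega_i/\sum_{j\le L}\omega_j$.

Map $(f,s)$ to $(f^+,s^+)$, where $f^+$ is the convex function with $f^+(0)=0$ and $(\nabla f^+)_\#P_L=\mu_{f,s}$, and $s^+$ is the unique median of $w_1$ under $\mu_{f,s}$. All the $\mu_{f,s}$ are supported in one ball, so all the $f^+$ share a Lipschitz constant. Restricting $f$ to convex functions with this constant and with $f(0)=0$ gives a self-map of a compact convex set.

This map is continuous. Uniform convergence of $f$ gives bounded almost everywhere convergence of $\nabla\psi$. Together with convergence of $s$, this gives $L^1$ convergence of $\mu_{f,s}$. Then $s^+$ converges, and $f^+$ converges by compactness and the uniqueness in (B). Schauder's theorem gives a fixed point.

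Translate $w_1$ so that the median at the fixed point is zero. We obtain a convex $\psi_L$ and numbers $a_L\le0\le b_L$, with $b_L-a_L=2L$, such that
$$\mu_L=\mathbf 1\{a_L\le w_1\le b_L\}\sum_{i\le L}c_{i,L}\,\zeta_i\,\Pi_{\psi_L,0},\qquad(\nabla\psi_L)_\#\mu_L=P_L.$$
The measure $\mu_L'=(\rho\circ\nabla\psi_L)\mu_L$ has mass tending to one, and
$$\mu_L'=\mu_L(\cdot-e_1)\quad\text{on }\{a_L+1\le w_1\le b_L\}.\tag{6}$$

**Step 2: tightness.** Let $\gamma_L$ be the law of $(w,z)=(w,\nabla\psi_L(w))$ under $\mu_L$. The variables $w'$ and $z$ are tight by construction.

Suppose $w_1$ is not tight. Its median is zero, so along a subsequence there are intervals of length tending to infinity with mass at least some $\eta>0$ on each side. Subdivide them and keep the lightest piece. This gives intervals $[s_L-h_L,s_L+h_L]$ with $h_L\to\infty$, with mass tending to zero, and with mass at least $\eta$ on each side.

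Let $P_L^-$ and $P_L^+$ be the $z$-marginals of $\gamma_L$ restricted to $\{w_1\le s_L\}$ and $\{w_1>s_L\}$. Along a subsequence they converge to nonzero measures with $P^-+P^+=P$. If $(w,z)$ lies to the left of the interval and $(\bar w,\bar z)$ to the right, monotonicity of $\nabla\psi_L$ gives
$$z_1-\bar z_1\le |w'-\bar w'|\,|z'-\bar z'|/(2h_L).$$
By tightness of $w'$ and $z$, the measure $P^-\otimes P^+$ is concentrated on $\{z_1\le\bar z_1\}$. Hence $P^-$ is the restriction of $P$ to $\{z_1\le c\}$ for some finite $c$.

By (6),
$$\int\rho\,dP_L^-=\mu_L'(w_1\le s_L)\ge\mu_L(w_1\le s_L-1).$$
Since $P_L^-\le2P$ for large $L$ and $\rho\in L^1(P)$ is continuous, we may pass to the limit. We get $Q(z_1\le c)\ge P(z_1\le c)$, contradicting (3).

**Step 3: the limit.** Along a subsequence $\gamma_L\to\gamma$, with marginals $\mu$ and $P$. Also $\mu_L'\to\mu'$, the first marginal of $\rho(z)\gamma$. This is a probability measure equivalent to $\mu$.

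We may assume that $a_L\to-\infty$ or $b_L\to\infty$. In either case, tightness shows that the common mass in (6) tends to one, so $\mu'=\mu(\cdot-e_1)$. The support of $\mu$ is therefore invariant under translation by $\pm e_1$. This forces both $a_L\to-\infty$ and $b_L\to\infty$. The support also meets every set $\mathbb R\times\operatorname{supp}\zeta_i$, so its convex hull is $\mathbb R^d$.

Given a compact $K$, choose finitely many $(w^j,z^j)\in\operatorname{supp}\gamma$ with $K$ in the interior of the convex hull of the $w^j$. They are limits of points $(w_L^j,z_L^j)$ on the graph of $\nabla\psi_L$. For $w\in K$, monotonicity gives
$$\nabla\psi_L(w)^\top(w_L^j-w)\le (z_L^j)^\top(w_L^j-w)\le C\quad\text{for all }j.$$
So the $\nabla\psi_L$ are locally uniformly bounded.

Along a further subsequence, $\nabla\psi_L\to\nabla\psi$ almost everywhere for a finite convex $\psi$. Then $\Pi_{\psi_L,0}\to\Pi_{\psi,0}$ almost everywhere, with locally uniform positive upper and lower bounds. Each $c_{i,L}$ is bounded above because its term has mass at most one. It is bounded below because, by tightness, its term has mass at least $\omega_i/2$ on a fixed compact set. A diagonal argument gives
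$$\mu=\Big(\sum_ic_i\zeta_i\Big)\Pi_{\psi,0},\qquad 0<c_i<\infty,\tag{7}$$
with $\mu_L\to\mu$ in $L^1$ and with the $i$th term of mass $\omega_i$. Hence (5) holds.

**Step 4: smoothness.** By (7), $\mu$ is locally bounded away from $0$ and $\infty$, so $\nabla\psi$ is locally Hölder by (R). Formula (7) shows that $\mu$ is locally as smooth as $\nabla\psi$, and (R) then gives $\nabla\psi$ one more derivative. By induction, $\nabla\psi$ is a $C^\infty$ diffeomorphism of $\mathbb R^d$. After normalization, $\varphi=\psi^*$ lies in $\Phi$ and satisfies $(T_{e_1})_\#P=Q$.

**Step 5: infinitely many solutions.** For $d\ge2$, consider
$$\sup_y\mu\big(\mathbb R\times(y+[0,1]^{d-1})\big).$$
This positive number is invariant under translations of $\mu$, so it is determined by $P$ and the normalized potential. It is at most $C\max_i\omega_i$, which we can make arbitrarily small. Infinitely many different potentials therefore occur.

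For $d=1$, the potentials with derivative $\varphi'+\eta\sin(2\pi\varphi')$, $|\eta|<1/(2\pi)$, all have the same response map. ∎

### A.2 Proof of Theorem 4.2

Let $\ell=\log\mu$ be the log-density of types. For an orientation-preserving local diffeomorphism $\tau$, put
$$\mathcal E[\tau]=\ell\circ\tau+\log\det D\tau.$$
For a candidate $(\tilde\varphi,\tilde\theta_k)$, with $\tilde\theta_0=0$, let
$$U=\nabla\varphi\circ\nabla\tilde\psi,\qquad \tilde\mu_k=(\nabla\tilde\varphi-\tilde\theta_k)_\#Q_{\theta_k}.$$
The map $U(\cdot+\tilde\theta_k)-\theta_k$ pushes $\tilde\mu_k$ to $\mu$, so
$$\log\tilde\mu_k=\mathcal E\big[U(\cdot+\tilde\theta_k)-\theta_k\big].\tag{8}$$
By (1), the equality $\tilde T_{\tilde\theta_k}=T_{\theta_k}$ is equivalent to
$$U(w+\tilde\theta_k)=U(w)+\theta_k\quad\text{for all }w.\tag{9}$$

Under the tilt of Definition 2.2, $\ell$ changes by $(e^{-|\cdot|^2}H)\circ\nabla\psi$ plus a constant. Differences $\mathcal E[\tau]-\mathcal E[\tau']$ are thus affine in $H$.

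The *$r$-jet* of a function at a point is its Taylor polynomial of degree $r$. It has $J_r=\binom{r+d}{d}$ coefficients. Note that $J_r\to\infty$ and $J_{r+2}/J_r\to1$.

**Lemma A.1.** *Fix $\varphi\in\Phi$ and $N\in\mathbb N$. For almost every population, no configuration of the following kind exists:*

- *smooth functions $f_1,\dots,f_\kappa$ near $0\in\mathbb R^d$, with positive definite Hessians;*
- *at most $N$ maps $\tau_v=\nabla\varphi\circ\nabla f_{i(v)}+c_v$, with $c_v\in\mathbb R^d$, whose values $\tau_v(0)$ are distinct;*
- *a forest on the indices $v$, with more than $\kappa$ edges, such that $\mathcal E[\tau_v]=\mathcal E[\tau_{v'}]$ near $0$ for every edge $vv'$.*

*Proof.* Necessarily $\kappa<N$, so there are finitely many choices of forest and assignment $i(\cdot)$. Fix one. Choose $r$ with $J_r>N(J_{r+2}-J_r)+Nd$.

Let $x$ list the $(r+2)$-jets of the $f_i$ and the constants $c_v$. It ranges over an open set of dimension at most $\kappa J_{r+2}+Nd$. Let $\mathcal R(x,H)$ list the $r$-jets at $0$ of $\mathcal E[\tau_v]-\mathcal E[\tau_{v'}]$ over the edges. This smooth map has at least $(\kappa+1)J_r>\dim x$ components.

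The maps $\nabla\psi\circ\tau_v$ are local diffeomorphisms with distinct values $z_v$ at $0$. Polynomials of degree at most $2N(r+1)$ realize arbitrary $r$-jets at these points. To see this, multiply $\prod_{v'\ne v}|z-z_{v'}|^{2r+2}$ by polynomials of degree at most $r$, and sum over $v$. So by varying $H$ we can change the $r$-jets of the $\mathcal E[\tau_v]$ independently, up to a common constant.

Differences along the edges of a forest are linearly independent, so $\mathcal R$ is a submersion. Its zero set is a manifold of dimension less than that of the space of polynomials $H$. The projection of the zero set to that space is therefore null. ∎

Let $E=\{(0,0),(1,0),(0,1)\}$. A *triangle* is a set $t+E$ with $t\in\mathbb Z^2$. The following three paths join $(0,0)$ to $(1,0)$, and each step stays within the indicated triangle.

| Path | Values of $t$ for its steps |
|---|---|
| $(0,0),(1,0)$ | $(0,0)$ |
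| $(0,0),(1,-1),(1,0)$ | $(0,-1),\ (1,-1)$ |
| $(0,0),(-1,1),(0,1),(1,1),(1,0)$ | $(-1,0),\ (-1,1),\ (0,1),\ (1,0)$ |

Their union is a graph $\Gamma$ with six vertices and seven edges. The seven triangles are distinct and lie in $[-2,2]^2$. Write $\Box_R=\mathbb Z^2\cap[-R,R]^2$.

**Lemma A.2.** *If $S\subset\mathbb Z^2$ and its complement both meet $\Box_R$, then at least three triangles in $\Box_{R+2}$ meet both.*

*Proof.* Some horizontal or vertical pair of neighbors in $\Box_R$ has exactly one point in $S$. Place a translate of $\Gamma$ on this pair, swapping the coordinates if needed. Each of the three paths has a step between $S$ and its complement. ∎

*Proof of Theorem 4.2.* Take a population for which the conclusion of Lemma A.1 holds with $N=3\cdot99^2$. For $a\in\mathbb Z^2$ write $\theta(a)=a_1\theta_1+a_2\theta_2$, and define $\tilde\theta(a)$ likewise. The map $a\mapsto\theta(a)$ is injective. Put
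$$g_a(w)=U(w+\tilde\theta(a))-\theta(a),\qquad \tau_{t,e}=g_{t+e}+\theta(t)\quad(t\in\mathbb Z^2,\ e\in E).$$
The candidate fits, so $\tilde\mu_0=\tilde\mu_1=\tilde\mu_2$. By (8),
$$\mathcal E[\tau_{t,e}]=\log\tilde\mu_0(\cdot+\tilde\theta(t))\quad\text{for all three }e\in E.\tag{10}$$

Suppose (9) fails. Then there are $e\in E$ and a nonempty open set $O$ on which $g_0$ and $g_e$ are nowhere equal. Shrink $O$ finitely many times, so that any two maps $\tau_{t,e}$ whose triangles lie in $\Box_{49}$ are either identical on $O$ or nowhere equal on $O$.

Say that $a,b\in\mathbb Z^2$ have the same *color* if $g_a=g_b$ on $O$. Say that they lie in the same *class* if $g_a-g_b$ is constant on $O$. Let $\kappa(R)$ be the number of classes meeting $\Box_R$. Since $\kappa(49)\le99^2<(3/2)^{24}$, some $R\in\{1,3,\dots,47\}$ satisfies
$$\kappa(R+2)<\tfrac32\kappa(R).\tag{11}$$

Form a graph whose vertices are the distinct maps $\tau_{t,e}|_O$ with $t+E\subset\Box_{R+2}$. Join two distinct maps when they arise from the same $t$. Each vertex determines a class, namely that of $t+e$.

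For each class meeting $\Box_R$, pick a color in it that meets $\Box_R$, and let $g$ be the common map of that color. The box $\Box_R$ contains at least two colors. By Lemma A.2, three triangles $t+E\subset\Box_{R+2}$ contain both the chosen color and another one. The three maps $g+\theta(t)$ are distinct, non-isolated vertices of this class.

The graph thus has at least $3\kappa(R)$ non-isolated vertices, and a spanning forest has at least $\frac32\kappa(R)$ edges. By (11), this exceeds $\kappa(R+2)$.

Now choose one point $a$ in each class meeting $\Box_{R+2}$. Every vertex in that class has the form $\nabla\varphi\circ\nabla f+\text{constant}$, with $f=\tilde\psi(\cdot+\tilde\theta(a))$. Move the origin to a point of $O$. By (10), we have a configuration excluded by Lemma A.1. Hence (9) holds for $k=1,2$. ∎

### A.3 Proofs of Lemma 4.3 and Theorem 4.4

*Proof of Lemma 4.3.* Positive definiteness of the Hessian is a countable intersection of open conditions. For convex functions, so is surjectivity of the gradient: for every $j$ there must be $R$ with $\min_{|z|=R}\varphi(z)>jR$. Thus $\Phi$ is a $G_\delta$ subset of a Fréchet space, and hence a Baire space.

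We work with $\psi$. It suffices to show, for each closed ball $K$, that the set of $\psi$ satisfying (4) on $K$ is open and dense. For $S\subset\Lambda$, consider the linear map
$$X\mapsto\big(A(u+a)X-X^\top A(u+a)\big)_{a\in S}\tag{12}$$
on traceless matrices. Condition (4) says that it is injective for some finite $S$. By compactness, one $S$ then serves all $u\in K$. This proves openness.

For three symmetric matrices in place of the $A(u+a)$, failure of injectivity is an algebraic condition. It is a proper one, since injectivity holds for $I$, $\operatorname{diag}(1,\dots,d)$ and $I+\mathbf 1\mathbf 1^\top$. Let $S$ be a union of $d+1$ disjoint triples in $\Lambda$. Failure for all these triples defines an algebraic set of codimension at least $d+1$.

Add to $\psi$ a polynomial of large degree, multiplied by a fixed cutoff equal to one near $K+S$. The Hessians at the points $u+a$, $a\in S$, depend submersively on the polynomial. Since $u$ has only $d$ coordinates, almost every polynomial avoids the algebraic set for all $u\in K$. Small perturbations remain in $\Phi$ after subtracting an affine function. This proves density. ∎

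**Lemma A.3.** *Suppose $\tilde T_{\tilde\theta_k}=T_{\theta_k}$ for $k=1,\dots,m$, where $m\ge1$.*

*(i) If $\varphi$ is irreducible, then $\varphi=\lambda\tilde\varphi$ and $\theta_k=\lambda\tilde\theta_k$ for some $\lambda>0$.*

*(ii) If $\tilde\theta_k=\theta_k$ for all $k$ and $\Lambda$ is dense, then $\tilde\varphi=\varphi$.*

*Proof.* (i) Differentiating $\nabla\psi\circ U=\nabla\tilde\psi$ gives
$$A(U(w))\,DU(w)=\nabla^2\tilde\psi(w),\tag{13}$$
which is symmetric and positive definite. Apply this at $w+\sum_kj_k\tilde\theta_k$, with $j_k\in\mathbb Z$, and use (9). It follows that $A(U(w)+a)DU(w)$ is symmetric for every $a\in\Lambda$. By (4), $DU=\lambda(w)I$ with $\lambda>0$.

For $i\ne j$ we have $\partial_j\lambda=\partial_i\partial_jU_i=0$. So $\lambda$ is constant, and $U(w)=\lambda w$ because $U(0)=0$. The claim follows from the definition of $U$ and (9).

(ii) By (9), $U(a)=a$ on the dense set $\Lambda$. So $U$ is the identity. ∎

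*Proof of Theorem 4.4.* Part (a) follows from Theorem 4.2 and Lemma A.3(i).

For (b), each $\theta_k$ is rationally independent of some $\theta_l$, since otherwise $\Lambda$ would be cyclic. Apply Theorem 4.2 to these pairs, and then Lemma A.3(ii).

For (c), let $\varphi(z)=\frac12z^\top Mz$. If $\tilde\varphi$ fits, then $\nabla\tilde\varphi$ and $\nabla\tilde\varphi(\cdot+M^{-1}\theta_k)-\theta_k$ push $P$ to the same law. Both are gradients of convex functions, so they are equal by (B). Thus $\tilde T_{\theta_k}=T_{\theta_k}$, and Lemma A.3(ii) applies when $\Lambda$ is dense.

If $\Lambda$ is not dense, there is $\xi\ne0$ with $\xi^\top\Lambda\subset\mathbb Z$. For small $\eta$, the potential $\varphi(z)+\eta(1-\cos(2\pi\xi^\top Mz))$ lies in $\Phi$ and has the same maps $T_{\theta_k}$. ∎

### A.4 Proof of Theorem 4.5

From now on $\tilde\theta_k=\theta_k$. We measure the error in the matching by
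$$v_k(w)=U(w+\theta_k)-U(w)-\theta_k.$$

**Lemma A.4.** *There are integers $r,q$, depending only on $d$, with the following property. Fix $\varphi\in\Phi$ and rationally independent $\theta_1,\theta_2$. For almost every population and every closed ball $K$, there are a ball $K'$ and a constant $C$ such that*
$$\sup_K|v_1|\le C\,\|\tilde\psi-\psi\|_{C^{r+2}(K')}^{1-1/q}\ \max_{k=1,2}\|\log\tilde\mu_k-\log\tilde\mu_0\|_{C^r(K')}^{1/q}$$
*whenever $\tilde\varphi\in\Phi$ and $\|\tilde\psi-\psi\|_{C^{r+2}(K')}$ is sufficiently small.*

*Proof.* Choose $r$ with $7J_r>6J_{r+2}+d+1$. By countability, it suffices to treat one ball $K$ and polynomials $H$ in one ball $\mathcal H$ centered at zero.

**Step 1: a finite-dimensional problem.** Let $x=(x_a)$ be six polynomials of degree at most $r+2$, indexed by the vertices of $\Gamma$. Consider parameters $(w,\lambda,x)$ in
$$\mathcal X=K\times[-\lambda_0,\lambda_0]\times\{|x|\le1\},$$
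where $\lambda_0$ is small. This is a convex body of dimension at most $7J_r-1$. For $y$ near $0$, define $g_a$ and $\xi_a$ by
$$g_a(y)=\nabla\varphi\big(\nabla\psi(w+y+\theta(a))+\lambda\nabla x_a(y)\big)-\theta(a)=w+y+\lambda\xi_a(y).$$
The field $\xi_a$ extends smoothly to $\lambda=0$, where it equals $A(w+y+\theta(a))^{-1}\nabla x_a(y)$.

For an edge $ab$ of $\Gamma$ in the triangle $t+E$, let $\mathcal R_{ab}$ be the $r$-jet at $y=0$ of
$$\lambda^{-1}\big(\mathcal E[g_a+\theta(t)]-\mathcal E[g_b+\theta(t)]\big).$$
It is affine in $H$. It also extends smoothly to $\lambda=0$, where it is the $r$-jet of
$$\operatorname{div}(\xi_a-\xi_b)+\nabla\ell(w+y+\theta(t))^\top(\xi_a-\xi_b).\tag{14}$$
Let $\mathcal R$ collect the seven jets, and put $G=|\xi_{(0,0)}(0)-\xi_{(1,0)}(0)|$. We will show that for almost every $H$ there is $c>0$ with
$$|\mathcal R|\ge c\,G^q\quad\text{on }\mathcal X.\tag{15}$$

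Suppose $G\ge\sigma$, where $0<\sigma\le1$. Each of the two longer paths in $\Gamma$ has an edge with $|\xi_a(0)-\xi_b(0)|\ge\sigma/4$. Call these two edges *special*; there are eight possible choices. The other five edges form a spanning tree of $\Gamma$.

**Step 2: the tree equations are controlled by $x$.** At $\lambda=0$, (14) is a second-order elliptic operator in $x_b$. Its principal part at $0$ maps homogeneous polynomials of degree $j+2$ onto those of degree $j$. Solving degree by degree shows that $x_b\mapsto\mathcal R_{ab}$ is onto.

Order the tree outward from a root. Then $x\mapsto\mathcal R_{\rm tree}$ is block triangular, and so it is a submersion. By compactness this persists for $|\lambda|\le\lambda_0$ and $H\in2\mathcal H$, if $\lambda_0$ is small. Hence, uniformly in $(w,\lambda,H)$,
$$\operatorname{Leb}\{x:|x|\le1,\ |\mathcal R_{\rm tree}|\le\delta\}\le C\delta^{5J_r}.\tag{16}$$

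**Step 3: the special equations are controlled by $H$.** Put $p=(r+2)(3r+2)$. We claim that, for a special edge $ab$, any unit change in $\mathcal R_{ab}$ can be produced by a change in $H$ of norm at most $C\sigma^{-p}$ that leaves the other six jets unchanged.

The jet of an edge $ab$ involves $H$ only at the two points $\nabla\psi(g_a(0)+\theta(t))$ and $\nabla\psi(g_b(0)+\theta(t))$. The seven vectors $\theta(t)$ are distinct. For small $\lambda_0$, points belonging to different edges are therefore uniformly separated.

Let $z_1,\dots,z_{12}$ be the points of the other six edges. We use changes of the form
$$H_1(z)\prod_j|z-z_j|^{2r+2},\qquad\deg H_1\le3r+2.$$
These leave the other six jets unchanged, and the product is bounded below near the two points of $ab$.

At $\lambda=0$, such changes realize any $(r+1)$-jet of the change $f$ in $\ell$, at bounded cost. By (14), we must prescribe the $r$-jet of $(\xi_a-\xi_b)^\top\nabla f$. The vector field has norm at least $\sigma/4$ at $0$, so solving degree by degree costs at most $C\sigma^{-r-1}$. The linear map from $H_1$ to the change in $\mathcal R_{ab}$ is Lipschitz in $\lambda$. The same bound therefore holds for $|\lambda|\le c\sigma^{r+1}$.

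For larger $|\lambda|$, the two points of $ab$ are at a distance $h\ge c\sigma^{r+2}$. Prescribe the required $r$-jet at one point and zero at the other, as in Lemma A.1. This costs at most $Ch^{-(3r+2)}\le C\sigma^{-p}$, which proves the claim.

**Step 4: Borel–Cantelli.** Fix a parameter with $G\ge\sigma$. Integrate first over the directions of $H$ that leave $\mathcal R_{\rm tree}$ unchanged. Step 3 gives
$$\operatorname{Leb}\{H\in\mathcal H:|\mathcal R|\le\delta\}\le C(\delta\sigma^{-p})^{2J_r}\operatorname{Leb}\{H\in2\mathcal H:|\mathcal R_{\rm tree}|\le\delta\}.$$
Integrate over the parameters, use (16), and sum over the eight choices of special edges. In $\mathcal X\times\mathcal H$ we obtain
$$\operatorname{Leb}\{G\ge\sigma,\ |\mathcal R|\le\delta\}\le C\delta^{7J_r}\sigma^{-2pJ_r}.\tag{17}$$

Set $q=2pJ_r+1$, $\sigma=2^{-j}$ and $\delta=\sigma^q$. Let $\mathcal B_j$ be the compact set of $H\in\mathcal H$ for which some parameter has $G\ge\sigma$ and $|\mathcal R|\le\delta$. For large $j$, all parameters within distance $\delta$ of that one have $G\ge\sigma/2$ and $|\mathcal R|\le C\delta$. They occupy volume at least $c\delta^{7J_r-1}$. By (17),
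$$\operatorname{Leb}(\mathcal B_j)\le C\delta\sigma^{-2pJ_r}=C2^{-j}.$$
Almost every $H$ thus lies in only finitely many $\mathcal B_j$. Since $G$ is bounded, this proves (15).

**Step 5: conclusion.** Let $K'$ contain $K+\theta(\Box_2)$ in its interior. Let $\lambda$ be a sufficiently large fixed multiple of $\|\tilde\psi-\psi\|_{C^{r+2}(K')}$; we may assume $0<\lambda\le\lambda_0$. Take $x_a$ to be the $(r+2)$-jet of $(\tilde\psi-\psi)/\lambda$ at $w+\theta(a)$. Then $G=|v_1(w)|/\lambda$, and (8) gives
$$|\mathcal R|\le C\lambda^{-1}\max_k\|\log\tilde\mu_k-\log\tilde\mu_0\|_{C^r(K')}.$$
Now apply (15). ∎

*Proof of Theorem 4.5.* Take a population at which $\varphi$ is identified and Lemma A.4 holds for every rationally independent ordered pair in the design. Every $\theta_k$ belongs to such a pair.

The function $\varepsilon$ is continuous on the compact set $\mathcal C$ and vanishes only at $\varphi$. So $\varepsilon(\tilde\varphi)\to0$ implies $\tilde\psi\to\psi$ in $\Phi$.

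Consider a family of functions $F$, indexed by $\tilde\varphi\in\mathcal C\setminus\{\varphi\}$, that is bounded in $C^s(K)$ for every $s$ and every ball $K$. Say that $F$ has *order $\alpha$* if
$$\sup_K|F|\le C_{K,\eta}\,\varepsilon(\tilde\varphi)^{\alpha-\eta}\quad\text{for all }K\text{ and all }\eta>0.$$
The interpolation inequality $\|F\|_{C^j}\le C\|F\|_{C^0}^{1-j/s}\|F\|_{C^s}^{j/s}$ shows that all derivatives of $F$ then have order $\alpha$.

**Step 1: the misfit has order one.** Convolve $\tilde\mu_k-\tilde\mu_0$ with a smooth compactly supported kernel of order $s$ and width $h\le1$. By (2),
$$\sup_K|\tilde\mu_k-\tilde\mu_0|\le C(\varepsilon h^{-2d}+h^s).$$
Here $s$ is arbitrary, and the densities are locally bounded below, uniformly over $\mathcal C$. So $\log\tilde\mu_k-\log\tilde\mu_0$ has order one.

**Step 2: if all $v_k$ have order $\alpha$, so does $\tilde\psi-\psi$.** Since $\nabla\tilde\psi=\nabla\psi\circ U$ and $\tilde\psi(0)=\psi(0)$, it suffices to treat $f=U-\mathrm{id}$. For each fixed $a\in\Lambda$, telescoping shows that $f(\cdot+a)-f$ has order $\alpha$.

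*Irreducible case.* Evaluate (13) at $w+a$. It shows that the antisymmetric part of $A(U(w)+a)DU(w)$ has order $\alpha$. On compact sets, the map (12) is uniformly injective for some finite $S$. Hence $DU-\lambda I$ has order $\alpha$, where $\lambda=\operatorname{tr}DU/d$.

For $i\ne j$ we have
$$\partial_j\lambda=\partial_i(\partial_jU_i)-\partial_j(\partial_iU_i-\lambda),$$
which has order $\alpha$. So $U(w)-\lambda(0)w$ has order $\alpha$. Evaluating at $w=\theta_1$ and using $U(\theta_1)=\theta_1+v_1(0)$ shows that $\lambda(0)-1$ has order $\alpha$. Hence so does $f$.

*Diophantine case.* Let $\Lambda_0$ be the lattice generated by $\theta_1,\dots,\theta_d$. Choose $\zeta\in C_c^\infty$ whose $\Lambda_0$-translates sum to one, and put $\bar f=\sum_{a\in\Lambda_0}(\zeta f)(\cdot+a)$. Then $\bar f$ is $\Lambda_0$-periodic and $f-\bar f$ has order $\alpha$. Therefore $\bar f(\cdot+\theta_{d+1})-\bar f$ and all its derivatives have order $\alpha$.

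Divide the Fourier coefficients of this difference by $e^{2\pi ij^\top\nu}-1$, which has modulus at least $c|j|^{-d-1}$. This loses finitely many derivatives, so $\bar f$ minus its mean has order $\alpha$. Since $f(0)=0$, the function $f$ has order $\alpha$.

**Step 3: iteration.** Trivially, $\tilde\psi-\psi$ has order zero. Suppose it has order $\alpha$. Lemma A.4 applies when $\varepsilon$ is small, and the required bounds are trivial otherwise. With Step 1, it shows that every $v_k$ has order $\alpha+(1-\alpha)/q$. By Step 2, so does $\tilde\psi-\psi$.

Since $q$ does not depend on the ball, these orders increase to one. Hence $\tilde\psi-\psi$ and $U-\mathrm{id}$ have order one, and so does
$$\nabla\tilde\varphi-\nabla\varphi=(\mathrm{id}-U)\circ\nabla\tilde\varphi.$$
Both suprema in the theorem are therefore at most $C\varepsilon(\hat\varphi)^{2\beta}$, for any $0<\beta<1/2$.

**Step 4: sampling error.** The space $W^{d,2}(\mathbb R^d)$ has a bounded reproducing kernel. The expected deviation of an empirical law over its unit ball is thus at most $Cn^{-1/2}$. By the choice of $C_R$,
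$$\mathbb E\sup_{\mathcal C}|\hat\varepsilon-\varepsilon|\le Cn^{-1/2}.$$
Since $\varepsilon(\varphi)=0$ and $\hat\varphi$ minimizes $\hat\varepsilon$, we have $\varepsilon(\hat\varphi)\le2\sup_{\mathcal C}|\hat\varepsilon-\varepsilon|$. Jensen's inequality gives $\mathbb E\,\varepsilon(\hat\varphi)^{2\beta}\le Cn^{-\beta}$, which completes the proof. ∎
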